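# A symmetrization proof of Fisher consistency for robust outcome weighted learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robust outcome weighted learning (ROWL) chooses among several treatments by minimizing a nonconvex surrogate risk. Its main guarantee, due to Fu et al. (2019), is Fisher consistency for every differentiable loss with a negative derivative, with rewards of either sign. The known proof excludes reversed scores and tied scores by two separate arguments. In this paper, we prove the full theorem with one inequality and no case distinction. A minimizer that failed to rank the best treatment strictly first would also minimize a symmetrized risk, which is impossible because the two risks have different derivatives. We also give a short proof of the companion theorem for the truncated exponential loss. It shows that this theorem holds only because no minimizer exists, and we supply a penalized version that is not vacuous.

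**KEYWORDS**

Angle-based classification; Fisher consistency; individualized treatment rules; nonconvex losses; symmetrization

## 1. Introduction

The treatment that serves one patient best may serve another poorly. An individualized treatment rule (ITR) therefore assigns treatments according to covariates. Zhao et al. (2012) introduced outcome weighted learning, which estimates an ITR by weighted classification with a surrogate loss. Such a method is Fisher consistent if the population minimizer of its risk selects the treatment with the largest expected reward.

There are two standard ways to prove Fisher consistency. For convex losses, one can read the order of the scores from the stationarity equations, as Zou et al. (2008) did for multicategory classification. Without convexity, one first exchanges two scores to exclude a reversed order, and then uses a derivative to exclude a tie. This pattern underlies the binary criterion of Lin (2004) and the multicategory results of Zhang (2004) and Wang and Scott (2023).

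For ITRs with two treatments and nonnegative rewards, Wang (2026) showed that Fisher consistency is equivalent to its classification counterpart. For several treatments and signed rewards, Zhang et al. (2020) treated convex losses in the angle-based framework of Zhang and Liu (2014). Fu et al. (2019) replaced convexity by differentiability. Their proof, the closest to ours, follows the two-case pattern.

In this article, we show that the two cases need not be separated. We write the risk of a pair of treatments as a symmetric function plus an increasing function, and observe that a wrongly ranked minimizer must minimize the symmetric part alone. Two of our steps are familiar from economics. Comparing objectives whose difference is monotone is basic to monotone comparative statics (Milgrom and Shannon 1994), and obtaining strictness from their first-order conditions is the method of Edlin and Shannon (1998). To our knowledge, these steps have not previously been combined with symmetrization to prove Fisher consistency.

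Section 2 fixes the setting, and Section 3 states the results and compares the proofs. Section 4 gives examples marking the limits of the results, and Section 5 concludes. The Appendix contains the proofs, which rely on no cited result.

## 2. Methodology

We recall the decision rule in Section 2.1 and the population form of ROWL in Section 2.2.

### 2.1. *Angle-based treatment rules*

Let $X$ be the covariates, $A\in\{1,\ldots,k\}$ the treatment, where $k\ge2$, and $R\in\mathbb R$ the reward. The treatment is independent of $X$, with $\pi_j=\Pr(A=j)>0$. Treatments are coded in $\mathbb R^{k-1}$ by

$$
\mathcal W_1=\frac{\mathbf 1}{\sqrt{k-1}},\qquad
\mathcal W_j=-\frac{1+\sqrt k}{(k-1)^{3/2}}\mathbf 1+\sqrt{\frac{k}{k-1}}\,e_{j-1}\quad(2\le j\le k),
$$

where $\mathbf 1$ is the vector of ones and the $e_i$ are the coordinate vectors. These vectors form a regular simplex: $\langle\mathcal W_i,\mathcal W_j\rangle=(k\delta_{ij}-1)/(k-1)$, and hence $\sum_j\mathcal W_j=0$.

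A decision vector $f\in\mathbb R^{k-1}$ gives treatment $j$ the score $u_j=\langle f,\mathcal W_j\rangle$, and the highest score is selected. The scores sum to zero. Conversely, any $u\in\mathbb R^k$ with zero sum is the score vector of $f=\frac{k-1}{k}\sum_j u_j\mathcal W_j$. Minimizing over $f$ is thus the same as minimizing over all $u$ with zero sum.

### 2.2. *The conditional risk of ROWL*

Fix a covariate value $x$ at which the rewards are conditionally integrable, and put

$$
R_j^+=\mathbb E[\max(R,0)\mid X=x,A=j],\qquad R_j^-=\mathbb E[\min(R,0)\mid X=x,A=j].
$$

The expected reward of treatment $j$ is $R_j=R_j^++R_j^-$. For a loss $\ell:\mathbb R\to\mathbb R$, the conditional risk is

$$
\mathcal L(u)=\mathbb E\left[\frac{|R|}{\pi_A}\,\ell\big(\operatorname{sign}(R)\,u_A\big)\,\Big|\,X=x\right].
$$

Conditioning on $A$ gives

$$
\mathcal L(u)=\sum_{j=1}^k\phi_j(u_j),\qquad \phi_j(t)=R_j^+\ell(t)-R_j^-\ell(-t). \tag{2.1}
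$$

Fu et al. (2019) proposed the losses

$$
V_\rho(t)=\begin{cases}1+(1-e^{\rho t})/\rho,&t<0,\\ e^{-t},&t\ge0,\end{cases}
\qquad 0<\rho<\infty,
$$

together with their limits $V_0$ and $V_\infty$. For $0\le\rho<\infty$, the loss has a negative derivative everywhere. The limit $V_\infty(t)=\min(e^{-t},1)$ is the truncated exponential loss.

## 3. Statistical properties

Section 3.1 treats the main theorem, and Section 3.2 treats the truncated loss. Throughout, the best treatment is labeled 1.

### 3.1. *Fisher consistency*

The method is *Fisher consistent* at $x$ if every minimizer $u$ of $\mathcal L$ satisfies $u_1>u_j$ for all $j\ne1$. As in Fu et al. (2019), this is a statement about minimizers and does not assert that one exists. We work under their assumption.

**Assumption 1.** *We have $R_1>0$. For every $j\ne1$, we have $R_1^+\ge R_j^+$ and $R_1^-\ge R_j^-$, and at least one of these two inequalities is strict.*

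In particular, $R_1>R_j$ for all $j\ne1$. The main theorem is the following.

**Theorem 1** (Fu et al. 2019, Theorem 1). *Let $\ell$ be differentiable, with $\ell'(t)<0$ for all $t$. Under Assumption 1, every minimizer $u$ of $\mathcal L$ satisfies $u_1>u_j$ for all $j\ne1$.*

To see the idea, suppose that a rival $j$ scores at least as high as treatment 1. Let only these two scores vary, and give the rival the reward distribution of treatment 1. This improvement creates no reason to lower the rival's score. It also creates no reason to raise it, because the two treatments are now interchangeable and each higher score has a lower mirror image with the same risk. So the minimizer is still a minimizer, although the derivative there has changed. The Appendix carries this out in a few lines.

The original proof constructs a competitor with exchanged scores when $u_j>u_1$, and determines the sign of the risk difference. When $u_j=u_1$, it constructs a second competitor and expands the risk to first order. Here, the single inequality (A.2) replaces both constructions and both risk calculations, and the rewards enter only once, in (A.1). Both proofs are elementary and rest on symmetry and differentiation. The simplification is that one argument does the work of two.

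### 3.2. *The truncated exponential loss*

Theorem 2 of Fu et al. (2019) asserts Fisher consistency for $V_\infty$ under Assumption 1. Its proof passes through three intermediate facts. The last of these, Fact 4, uses $R_1^+>R_j^+$, which Assumption 1 does not guarantee. Part (a) below proves the assertion as stated, by rescaling the scores. Part (b) uses our symmetrization to give a version in which minimizers exist.

**Theorem 2.** *Let $\ell=V_\infty$, and let Assumption 1 hold.*

*(a) The risk $\mathcal L$ has no minimizer. In particular, Fisher consistency holds, but vacuously.*

*(b) Suppose also that $R_1^+>R_j^+$ for all $j\ne1$. For every $\lambda>0$, the penalized risk $\mathcal L_\lambda(u)=\mathcal L(u)+\lambda\sum_i u_i^2$ has a minimizer, and every minimizer satisfies $u_1>u_j$ for all $j\ne1$.*

The penalty is a ridge penalty, since $\sum_i u_i^2=\frac{k}{k-1}\|f\|^2$. For nonnegative rewards, the extra condition in (b) follows from Assumption 1. For signed rewards it cannot be dropped, as Example 3 shows.

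## 4. Examples

The first two examples show that a proof of Theorem 1 must use more than stationarity and more than monotonicity. Both have $k=2$, nonnegative rewards and $u=(t,-t)$.

**Example 1.** Take $(R_1,R_2)=(2,1)$ and $\ell=V_2$. For $t<0$, the risk $2\ell(t)+\ell(-t)$ has derivative $e^t-2e^{2t}$. It is therefore stationary at $t=-\log2$, where the wrong treatment is selected.

**Example 2.** Take $(R_1,R_2)=(3,2)$ and the strictly decreasing loss $\ell(t)=\max(e^{-t},e^{-2t})$. The risk $3\ell(t)+2\ell(-t)$ is convex, with left derivative $-4$ and right derivative $1$ at zero. Its unique minimizer is the tie $t=0$.

The last example concerns minimizing sequences and the extra condition in Theorem 2(b).

**Example 3.** Let $k=3$. The reward is $1$ under treatment 1, is $2$ or $-1$ with equal probability under treatment 2, and is $0$ under treatment 3. Assumption 1 holds, and

$$
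\mathcal L(u)=\ell(u_1)+\ell(u_2)+\tfrac12\ell(-u_2).
$$

For $\ell=V_1$, the identity $V_1(t)+V_1(-t)=2$ gives $\mathcal L(u)=1+V_1(u_1)+\frac12V_1(u_2)$. For $\ell=V_\infty$, the risk equals $\frac12+e^{-u_1}+e^{-u_2}$ when $u_1,u_2>0$, and is at least $1$ elsewhere. For both losses, the risk tends to its unattained infimum along $(n,2n,-3n)$, which always selects treatment 2. Hence neither consistency theorem of Fu et al. (2019) can be strengthened to assert that a minimizer exists, or to cover all minimizing sequences.

Now take $\ell=V_\infty$ and $0<\lambda\le1/200$. Then $\mathcal L_\lambda(2,2,-4)<1$, so every minimizer of $\mathcal L_\lambda$ has $u_1,u_2>0$. On that region, $\mathcal L_\lambda$ is strictly convex and symmetric in $u_1$ and $u_2$. Its minimizer therefore has $u_1=u_2$.

## 5. Conclusion

Fisher consistency of ROWL follows from one observation: a wrongly ranked minimizer would also minimize a symmetrized risk. This covers reversals and ties together, for any number of treatments and rewards of either sign. The same observation handles the truncated exponential loss under the condition of Theorem 2(b), once a penalty ensures that the minimum is attained. In view of Example 3, guarantees for approximate minimizers require further conditions.

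## Appendix: Technical proofs

**Proof of Theorem 1.** Suppose that a minimizer $u$ has $u_j\ge u_1$ for some $j\ne1$. Put $s=u_1+u_j$, $G(t)=\phi_1(t)+\phi_1(s-t)$ and $h=\phi_j-\phi_1$. By Assumption 1,

$$
h'(t)=-(R_1^+-R_j^+)\,\ell'(t)-(R_1^--R_j^-)\,\ell'(-t)>0. \tag{A.1}
$$

Replacing $(u_j,u_1)$ by $(t,s-t)$ preserves the zero sum, so $u_j$ minimizes $\phi_j(t)+\phi_1(s-t)=G(t)+h(t)$. Hence

$$
G(t)-G(u_j)\ \ge\ h(u_j)-h(t)\ \ge\ 0\qquad\text{for all }t\le u_j. \tag{A.2}
$$

Since $G$ is symmetric about $s/2\le u_j$, it takes all its values on $t\le u_j$. Thus $u_j$ minimizes both $G$ and $G+h$ on $\mathbb R$. This gives $h'(u_j)=0$, contradicting (A.1). ∎

**Proof of Theorem 2.** (a) Let $c_i=R_i^+$ if $u_i>0$, and $c_i=-R_i^-$ otherwise. Then $c_i\ge0$, and (2.1) gives

$$
\mathcal L(0)-\mathcal L(u)=\sum_{i=1}^k c_i\big(1-e^{-|u_i|}\big). \tag{A.3}
$$

Since $R_1^+\ge R_1>0$, this sum is positive at $(1,-1,0,\ldots,0)$, so it would be positive at any minimizer. But wherever it is positive, replacing $u$ by $2u$ strictly increases it. Hence no minimizer exists.

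(b) The function $\mathcal L_\lambda$ is continuous and at least $\lambda\sum_i u_i^2$, so it has a minimizer. Let $u$ be any minimizer. By (A.3),

$$
\mathcal L_\lambda(0)-\mathcal L_\lambda(\varepsilon,-\varepsilon,0,\ldots,0)\ \ge\ R_1^+(1-e^{-\varepsilon})-2\lambda\varepsilon^2\ >\ 0
$$

for small $\varepsilon>0$. Thus $u\ne0$, and its largest coordinate is positive. Suppose that some $j\ne1$ attains this maximum.

Put $s=u_1+u_j$, $h=\phi_j-\phi_1$ and

$$
G(t)=\phi_1(t)+\phi_1(s-t)+\lambda t^2+\lambda(s-t)^2.
$$

Again $u_j$ minimizes $G+h$, and $G$ is symmetric about $s/2\le u_j$. Since $\ell$ is nonincreasing, Assumption 1 makes $h$ nondecreasing. So (A.2) holds, and $u_j$ minimizes $G$ on $\mathbb R$.

Now $\phi_1(t)=\min(R_1^+e^{-t}-R_1^-,\ R_1^+-R_1^-e^{t})$, so $G$ is the minimum of four smooth functions. Let $\widetilde G$ be one of them that equals $G$ at $u_j$. As $\widetilde G\ge G$, the point $u_j$ minimizes both $\widetilde G$ and $\widetilde G+h$. The function $h$ is differentiable at $u_j>0$, so $h'(u_j)=0$. This contradicts $h'(u_j)=(R_1^+-R_j^+)e^{-u_j}>0$. Therefore only treatment 1 attains the largest score. ∎
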